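# Instability of Decompositions with Respect to the Cones of Convex and Concave Functions

Claude

*Autonomous unpublished manuscript*

Let $\Omega\subset R^n$ be a compact convex set with nonempty interior, and let $DC(\Omega)$ be the Banach space of differences of bounded convex functions on $\Omega$. We prove that for $n\ge2$ no method of splitting a function into a convex and a concave part is uniformly continuous, for the norm of $DC(\Omega)$, on any ball. The obstruction already appears on finite sets of piecewise affine functions, and on finite sets of polynomials. An analogous theorem holds for differences of support functions in dimension at least three. In contrast, a least deviation decomposition can always be chosen in a Lipschitz way if its two parts are measured in the uniform norm only.

*Keywords:* DC function, least deviation decomposition, uniformly continuous selection, mixed area

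*2020 Mathematics Subject Classification:* 26B25, 46B40, 52A39, 54C65

## 1. Introduction

Luc, Martínez-Legaz and Seeger [9] studied how to single out one representation $z=y_1+y_2$, with $y_i\in K_i$, of a vector in the sum of two closed convex sets. They proposed to minimize the deviation $\|y_1-y_2\|$, and they examined how the solutions react to a perturbation of $z$. Their first motivating example is the splitting of a function into a convex and a concave part. The present paper deals with the stability question for that example.

Throughout, $\Omega\subset R^n$ is compact and convex with nonempty interior, $K_1$ is the cone of bounded convex functions on $\Omega$, and $K_2=-K_1$. The space $DC(\Omega)=K_1+K_2$ is complete for the norm

$$\|f\|:=\inf\{\|g\|_\infty+\|h\|_\infty:\ f=g-h,\ \ g,h\in K_1\}. \tag{1.1}$$

Up to a factor 2, this is the norm of [9, Remark 3.14]. On $K_1$ it agrees with the uniform norm.

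**Definition 1.1.** A *decomposition rule* on a set $E\subseteq DC(\Omega)$ is a mapping $\mathcal R:E\to K_1$ such that $f+\mathcal R(f)\in K_1$ for all $f\in E$.

A rule thus selects the decomposition $f=(f+\mathcal R(f))-\mathcal R(f)$. Selection criteria have been discussed in many works, among them [1], [3], [5], [9], [10] and [16]. Two stable rules are classical.

**Example 1.2.** Let $\Omega=[0,1]$. Put $\gamma_y(x)=-\min\{x/y,(1-x)/(1-y)\}$ for $0<y<1$, and define $\gamma_0,\gamma_1$ as pointwise limits. Each $g\in K_1$ is the sum of its chord and of $\int\gamma_y\,d\mu_g(y)$, for a unique finite positive measure $\mu_g$ on $[0,1]$. Since $\gamma_y(1/2)\le-1/2$, the mass of $\mu_g$ is at most $4\|g\|_\infty$. Extend $g\mapsto\mu_g$ linearly to $DC(\Omega)$. The Jordan decomposition gives the rule $\mathcal R(f)=\int\gamma_y\,d\mu_f^-(y)$, which is 4-Lipschitz for (1.1).

**Example 1.3.** On $C^2(\Omega)$, the rule $\mathcal R(f)(x)=\frac12\|f''\|_\infty|x|^2$ is Lipschitz for the $C^2$-norm, in every dimension. However, the size of $\mathcal R(f)$ is not controlled by $\|f\|$.

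For $n\ge2$ and the norm (1.1), the continuity results for optimal solutions in [9, Section 4] do not apply, because $K_1$ and $K_2$ have no interior points. General theory does give three positive statements:

- The set of all decompositions of $f$ is a Lipschitz set-valued function of $f$ [9, Proposition 8.2].
- There is a continuous, positively homogeneous rule which is bounded on the unit ball, by a theorem of de Jeu and Messerschmidt [6].
- There is a continuous rule which is pointwise Lipschitz on a dense set (see [12] and [11, Section 1]).

One might therefore expect a well chosen criterion to produce a Lipschitz or Hölder rule. Our main result excludes every criterion and every modulus of continuity.

**Theorem 1.4.** *Let $n\ge2$. There is a constant $c>0$, depending only on $n$, with the following property. For all $M>0$ and $\epsilon>0$ there is a finite subset $E$ of the unit ball of $DC(\Omega)$ such that, for every decomposition rule $\mathcal R$ on $E$ with $\max_E\|\mathcal R(f)\|\le M$, one can find $f,f'\in E$ with*

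$$\|f-f'\|\le\epsilon\qquad\text{and}\qquad\|\mathcal R(f)-\mathcal R(f')\|\ge c .$$

*The set $E$ can be taken to consist of piecewise affine functions, or of polynomials.*

It follows that a rule which is uniformly continuous on some ball exists if and only if $n=1$ (Corollary 7.2).

The closest earlier discussion we know is that of Messerschmidt [11, Conjecture 1.6], who conjectured that some closed generating cone in some Banach space admits no *Lipschitz* decomposition. Theorem 1.4 shows that even uniform continuity fails, and that it fails for the cone of convex functions of two variables. Uniformly continuous sections of linear quotient maps were studied by Kalton [7]. Uniformly continuous splittings under uniform convexity hypotheses were obtained by Balashov and Repovš [2].

The proof takes place in the plane of gradients. A small pyramid in the graph of $f$ forces a subdifferential of $\mathcal R(f)$ to contain a triangle, so a bounded rule has to pack many triangles into a bounded region. We construct two systems of triangles of almost the same sizes whose tight packings are very different. A rule is not obliged to pack tightly. But if the construction is repeated on many scales, it must do so almost exactly on most of them.

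This selection of a good scale is in the spirit of coarse differentiation on recursively defined graphs [8]. The use of separated scales in Section 6 resembles the passage from Brenier's map to Knothe's map in [4].

The remaining material is arranged in seven sections:

Section 2. On least deviation decompositions of DC functions.
Section 3. Packings and dissections.
Section 4. Two dissections of a triangle.
Section 5. Instability of packings.
Section 6. Packings and subdifferentials.
Section 7. Instability of decomposition rules.
Section 8. Decomposing with respect to support functions.

## 2. On Least Deviation Decompositions of DC Functions

We begin with the stability that can be had. Let $C(f)$ be the set of functions $v$ such that $v+f$ and $v-f$ belong to $K_1$. These are the bounded control functions of $f$, in the terminology of [15]. The decompositions $f=g-h$ correspond to the elements $v=g+h$ of $C(f)$, and the deviation of such a decomposition is $\|v\|=\|v\|_\infty$. Extremal constructions like the next one go back to [5] and [16].

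**Proposition 2.1.** *For every $n\ge1$ there is a rule $\mathcal R$ on $DC(\Omega)$ which selects a least deviation decomposition of each $f$ and satisfies*

$$\|\mathcal R(f)-\mathcal R(f')\|_\infty\le2\|f-f'\|\quad\text{for all }f,f'\in DC(\Omega).$$

**Proof.** Let $u_f$ be the pointwise supremum of the nonpositive elements of $C(f)$. Suprema preserve convexity, so $u_f\in C(f)$. For any $v\in C(f)$ one has $v-\sup v\le u_f\le0$. Hence $\|u_f\|_\infty\le2\|v\|_\infty$, and in particular $\|u_f\|_\infty\le2\|f\|$. It follows that $v_f:=u_f+\frac12\|u_f\|_\infty$ has least norm in $C(f)$.

From $C(f)+C(f'-f)\subseteq C(f')$ we get

$$u_{f'}\ge u_f+u_{f'-f}\ge u_f-2\|f-f'\|.$$

By symmetry, $\|u_f-u_{f'}\|_\infty\le2\|f-f'\|$, and so $\|v_f-v_{f'}\|_\infty\le3\|f-f'\|$. Take $\mathcal R(f)=(v_f-f)/2$. □

## 3. Packings and Dissections

In Sections 3 to 6 we work in $R^2$. A *polygon* is a compact convex polygon with nonempty interior, and $|P|$ is its area. The support function of a nonempty compact convex set $U$ is denoted by $\psi^*_U$. The *mixed area* of $U$ and a polygon $P$ is

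$$V(U,P):=\frac12\sum_e \operatorname{length}(e)\,\psi_U^*(\nu_e), \tag{3.1}$$

where $e$ runs over the sides of $P$ and $\nu_e$ is the outer unit normal (cf. [14]). As a function of $U$, it is nonnegative, monotone, continuous, positively homogeneous and translation invariant. Moreover, $V(P,P)=|P|$, and $V(U,w+sP)=sV(U,P)$ for $s>0$.

**Definition 3.1.** A *cutting tree* is a finite tree with root $o$ in which each node $\beta$ that is not a leaf has two children $\beta^-,\beta^+$ and carries a unit vector $\nu_\beta$.

(i) A *packing* on this tree is a family $U=(U_\beta)$ of nonempty compact convex sets, indexed by the nodes, such that $U_{\beta^-}\cup U_{\beta^+}\subseteq U_\beta$ and

$$\langle\nu_\beta,p\rangle\le\langle\nu_\beta,q\rangle\quad\text{for all }p\in U_{\beta^-},\ q\in U_{\beta^+}. \tag{3.2}$$

(ii) A *dissection* of a polygon $P_o$ is a packing $P=(P_\beta)$ by polygons such that $P_\beta=P_{\beta^-}\cup P_{\beta^+}$.

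In a dissection, the two children arise by cutting $P_\beta$ along a line orthogonal to $\nu_\beta$. Given a packing $U$ and a dissection $P$ on the same tree, we put

$$\rho_\beta:=\frac{V(U_\beta,P_\beta)}{|P_\beta|},\qquad\varphi_\beta:=|P_\beta|\sqrt{\rho_\beta}. \tag{3.3}$$

Every node is counted among its own descendants.

**Lemma 3.2.** *Let $\Gamma$ be a set of descendants of $\beta$, none of which descends from another. Then*

$$\sum_{\gamma\in\Gamma}V(U_\gamma,P_\gamma)\le V(U_\beta,P_\beta)\qquad\text{and}\qquad\sum_{\gamma\in\Gamma}\varphi_\gamma\le\varphi_\beta .$$

**Proof.** All terms are nonnegative, so by induction it suffices to treat $\Gamma=\{\beta^-,\beta^+\}$. Add the expressions (3.1) for the two children. The cut contributes half its length times

$$\psi^*_{U_{\beta^-}}(\nu_\beta)+\psi^*_{U_{\beta^+}}(-\nu_\beta),$$

which is nonpositive by (3.2). The other sides make up the boundary of $P_\beta$, and $\psi^*_{U_{\beta^\pm}}\le\psi^*_{U_\beta}$. This proves the first inequality. Since $\varphi_\gamma=(V(U_\gamma,P_\gamma)|P_\gamma|)^{1/2}$, the second follows by the Cauchy–Schwarz inequality. □

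From now on, $\Delta$ is a fixed equilateral triangle with center $0$ and inradius 4. Its circumradius is 8, and its diameter is less than 14. For a nonempty compact convex set $U$ we write

$$r(U):=V(U,\Delta)/|\Delta|.$$

**Lemma 3.3.** *The set $U$ lies in a translate of $r(U)\Delta$. In particular, $\operatorname{diam}U\le14\,r(U)$. If $U$ lies in a disc of radius $N$, then $r(U)\le N/4$.*

**Proof.** The three supporting half-planes of $U$ whose normals are those of $\Delta$ intersect in a set $w+s\Delta$, with $s\ge0$. By (3.1), $V(U,\Delta)=V(w+s\Delta,\Delta)=s|\Delta|$, so $s=r(U)$. The last assertion follows from monotonicity. □

Equality in Lemma 3.2 is a rigid situation.

**Proposition 3.4.** *Let $P$ be a dissection of $\Delta$, and let $U$ be a packing on the same tree with $U_o\subseteq\Delta$. Suppose that $\sum_\lambda\varphi_\lambda\ge|\Delta|$, the sum being taken over all leaves. Then, for every node $\beta$, the set $U_\beta$ is contained in $P_\beta$ and meets each side of $P_\beta$.*

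**Proof.** Lemma 3.2 gives $\sum_\lambda|P_\lambda|\rho_\lambda\le V(U_o,\Delta)\le|\Delta|$. Therefore

$$\sum_\lambda|P_\lambda|(\sqrt{\rho_\lambda}-1)^2\le|\Delta|-2|\Delta|+|\Delta|=0.$$

So $\rho_\lambda=1$ at every leaf. By Lemma 3.2 again, $\rho_\beta\ge1$ at every node.

We prove the inclusions by induction from the root. Assume $U_\beta\subseteq P_\beta$, and suppose that $U_{\beta^-}\not\subseteq P_{\beta^-}$. Then some point of $U_{\beta^-}$ lies strictly beyond the cut. By (3.2), the set $U_{\beta^+}$ is contained in $P_{\beta^+}$ and misses the side formed by the cut. Formula (3.1) gives $\rho_{\beta^+}<1$, a contradiction. The other child is treated in the same way.

Finally, if $U_\beta\subseteq P_\beta$ missed a side of $P_\beta$, then (3.1) would give $\rho_\beta<1$. □

## 4. Two Dissections of a Triangle

Fix an even integer $m\ge6$. For $\tau=\pm1$ and $j=0,\dots,m$, consider the affine functions

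$$\ell_j^\tau(x):=y_j^\tau-\frac jm\,x,\qquad y_j^\tau:=3+\frac{j^2}{2m^2}+\tau\,\frac{1-(-1)^j}{8m^2}.$$

Note that $\ell_0^\tau=3$, and that $\ell_j^\tau\ge1$ on $[0,2]$. For $j\geq 1$ one has $\ell_{j-1}^\tau(x)-\ell_j^\tau(x)=(x-x_j^\tau)/m$, where

$$x_j^\tau:=m(y_j^\tau-y_{j-1}^\tau)=\frac1m\Big(j-\frac12-\frac{\tau(-1)^j}4\Big).$$

These numbers satisfy

$$0<x_1^\tau<\dots<x_m^\tau<1,\qquad x_{j+1}^\tau-x_j^\tau=\frac1m\Big(1+\frac{\tau(-1)^j}2\Big). \tag{4.1}$$

We define a dissection $P^\tau$ of $\Delta$ in three steps.

(a) The rectangle $[0,2]\times[-3,3]$ lies in the interior of $\Delta$. Cut it out by four cuts along its sides, in the same way for both signs.

(b) Cut the rectangle successively along the lines $y=\ell_j^\tau(x)$, $j=1,\dots,m$, continuing each time with the lower part. By (4.1), the $j$-th cut removes the triangle

$$T_j^\tau:=\{(x,y):\ x_j^\tau\le x\le2,\ \ \ell_j^\tau(x)\le y\le\ell_{j-1}^\tau(x)\}.$$

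(c) Cut what remains successively along the lines $y=-\ell_j^{-\tau}(x)$, $j=1,\dots,m$, continuing with the upper part. This removes the mirror images of the triangles $T_j^{-\tau}$ in the horizontal axis.

The directions of the cuts do not depend on $\tau$. Hence $P^+$ and $P^-$ are dissections on one cutting tree, which we call $\mathcal I$. The piece left at the end corresponds to a leaf denoted by $*$. With $\ell^\tau:=\min_j\ell_j^\tau$, it is

$$P_*^\tau=\{(x,y):\ 0\le x\le2,\ \ -\ell^{-\tau}(x)\le y\le\ell^\tau(x)\}.$$

Each line $y=\ell_j^\tau(x)$, $0\le j\le m$, carries a side of $P_*^\tau$. By (4.1), the sides with $1\le j\le m-1$ are alternately long and short, in opposite order for the two signs. To detect this, define for a nonempty compact convex set $U$

$$p_j(U):=m\Big[\psi_U^*\Big(\frac jm,1\Big)-\psi_U^*\Big(\frac{j-1}m,1\Big)\Big],\qquad\Lambda(U):=\sum_{j=1}^{m-1}(-1)^j\big[p_{j+1}(U)-p_j(U)\big].$$

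**Lemma 4.1.** *The functional $\Lambda$ is Minkowski additive, positively homogeneous and translation invariant. One has $|\Lambda(U)|\le\operatorname{diam}U$ and $\tau\Lambda(P_*^\tau)\ge1/4$.*

**Proof.** The first three properties follow from the definition. The numbers $p_j(U)$ are successive difference quotients of the convex function $\psi_U^*(\cdot,1)$. They are therefore nondecreasing, and they belong to the projection of $U$ on the first axis. Thus $|\Lambda(U)|\le p_m(U)-p_1(U)\le\operatorname{diam}U$.

Since $\psi^*_{P_*^\tau}(j/m,1)=y_j^\tau$, we have $p_j(P_*^\tau)=x_j^\tau$. By (4.1),

$$\tau\Lambda(P_*^\tau)=-\frac\tau m+\frac{m-1}{2m}\ge\frac{m-3}{2m}\ge\frac14.\qquad\square$$

The next result says that an almost tight packing reveals the sign $\tau$.

**Proposition 4.2.** *There is $\kappa=\kappa(m)\in\,]0,1[$ with the following property. Let $\tau=\pm1$, let $U$ be a packing on $\mathcal I$, and compute (3.3) with respect to $P^\tau$. If $\rho_o>0$ and*

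$$\sum_{\lambda\text{ leaf of }\mathcal I}\varphi_\lambda\ge(1-\kappa)\varphi_o, \tag{4.2}$$

*then $\tau\Lambda(U_*)\ge\rho_o/5$.*

**Proof.** Otherwise, for one of the signs, there is a sequence of counterexamples with $\kappa\to0$. The hypothesis and the conclusion are unchanged if all the sets $U_\beta$ undergo the same translation or positive dilation. By Lemma 3.3, we may thus assume that $\rho_o=1$ and $U_o\subseteq\Delta$ in each counterexample.

By Blaschke's selection theorem, a subsequence converges at every node. The limit is a packing $U$ which satisfies the hypotheses of Proposition 3.4, together with $\tau\Lambda(U_*)\le1/5$. That proposition shows that $U_*$ and $P_*^\tau$ have the same support values at the vectors $(j/m,1)$. Hence $\tau\Lambda(U_*)=\tau\Lambda(P_*^\tau)\ge1/4$, a contradiction. □

We now refine the two dissections until nearly all the area consists of copies of $\Delta$. By a *copy* we mean a set $w+s\Delta$ with $s>0$.

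**Lemma 4.3.** *For every polygon $Q$ and every $\eta>0$, there is a dissection of $Q$ in which the leaves that are copies of $\Delta$ have total area at least $(1-\eta)|Q|$.*

**Proof.** Cut $Q$ along the lines of a square grid so fine that whole squares cover at least half of its area. From the interior of each whole square, three cuts extract a copy of $\Delta$ occupying a fixed fraction $2\theta>0$ of the square. Keep these copies, and repeat the procedure on all other pieces. After $k$ rounds, the other pieces have total area at most $(1-\theta)^k|Q|$. □

**Proposition 4.4.** *Let $0<\eta<1$. By attaching trees to the leaves of $\mathcal I$, one can extend $P^+$ and $P^-$ to dissections on a common cutting tree $\mathcal G$ having a set $A$ of leaves such that:*

(i) *for $a\in A$ and $\tau=\pm1$, the piece $P_a^\tau$ is a translate of $s_a^\tau\Delta$, with $s_a^\tau>0$;*

(ii) $\sum_{a\in A}(s_a^\tau)^2\ge1-\eta$ *for $\tau=\pm1$;*

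(iii) $|s_a^+-s_a^-|\le\frac1m\min\{s_a^+,s_a^-\}$ *for all $a\in A$.*

**Proof.** Call two polygons *matched* if one is the image of the other under a map $z\mapsto w+\theta z$ with $1\le\theta\le1+1/m$.

The pieces removed in step (a) are the same for both signs. The triangles $T_j^+$ and $T_j^-$ are homothetic with ratio $(2-x_j^+)/(2-x_j^-)$. They are matched, because $|x_j^+-x_j^-|=1/(2m)$ and $x_j^\pm<1$. So the two pieces at each leaf other than $*$ are matched.

Cut each $P_*^\tau$ into $k\ge2$ vertical strips of equal width. From the strip above $[x,x']$, two horizontal cuts extract the rectangle

$$[x,x']\times\big[-\ell^{-\tau}(x')+1/k,\ \ \ell^\tau(x')-1/k\big].$$

It lies in the strip because $\ell^+$ and $\ell^-$ are nonincreasing. Its height $\ell^+(x')+\ell^-(x')-2/k$ is positive and independent of $\tau$. Thus the rectangles for the two signs are matched. For large $k$, the remaining parts of the strips have total area at most $\eta|\Delta|/2$.

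In each matched pair, dissect one polygon by Lemma 4.3, with $\eta/2$ in place of $\eta$. Transport this dissection to the other polygon by the homothety, which preserves the directions of the cuts. Let $A$ index the copies of $\Delta$ so obtained. Then (i) and (iii) hold, and the sum in (ii) is at least $(1-\eta/2)^2\ge1-\eta$. □

**Remark 4.5.** The constant $\kappa$ was obtained on $\mathcal I$, before the refinement. It does not depend on $\eta$, and this allows $\eta$ to be chosen last.

## 5. Instability of Packings

Let $m$ be as above and let $N>0$. Choose an integer $L$, and then $\eta\in\,]0,1[$, so that

$$L\ge16\sqrt N/\kappa,\qquad(1-\eta)^L\ge3/4. \tag{5.1}$$

Take $\mathcal G$ and $A$ from Proposition 4.4. Attach a new copy of $\mathcal G$ to each leaf in $A$, and continue in this way until there are $L$ generations of copies. Call the resulting cutting tree $\mathcal T$.

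The words $\alpha=(a_1,\dots,a_i)\in A^i$, $0\le i\le L$, label nodes of $\mathcal T$, the empty word being the root. For $i<L$, the node $\alpha$ is the root of a copy of $\mathcal G$, and hence of a copy $\mathcal I_\alpha$ of $\mathcal I$. We write $\alpha*$ for the node of $\mathcal I_\alpha$ corresponding to $*$.

Each $\sigma\in\{-1,1\}^L$ determines a dissection $P^\sigma$ of $\Delta$ on $\mathcal T$. On the copy of $\mathcal G$ rooted at $\alpha\in A^i$, one uses a homothetic image of the dissection with sign $\sigma_{i+1}$. Then $P_\alpha^\sigma$ is a translate of $s_\alpha^\sigma\Delta$, where

$$s_\alpha^\sigma:=s_{a_1}^{\sigma_1}\cdots s_{a_i}^{\sigma_i}.$$

Two sign vectors are *neighbors* if they differ in exactly one coordinate. For neighbors, Proposition 4.4 (iii) gives

$$|s_\alpha^\sigma-s_\alpha^{\sigma'}|\le s_\alpha^\sigma/m\quad\text{for all }\alpha\in A^L. \tag{5.2}$$

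**Theorem 5.1.** *For each $\sigma\in\{-1,1\}^L$, let $U^\sigma$ be a packing on $\mathcal T$. Assume that $r(U_o^\sigma)\le N$, and that $U_\alpha^\sigma$ contains a translate of $s_\alpha^\sigma\Delta$ for every $\alpha\in A^L$. Then there are neighbors $\sigma,\sigma'$ with the following property: any packings $Y,Y'$ on $\mathcal T$ such that*

$$U_\beta^\sigma+Y_\beta=U_\beta^{\sigma'}+Y'_\beta\quad\text{for all nodes }\beta \tag{5.3}$$

*satisfy $r(Y_o)+r(Y_o')\ge1/100$.*

**Proof.** Let $\rho_\beta^\sigma$ and $\varphi_\beta^\sigma$ be the quantities (3.3) for the pair $U^\sigma,P^\sigma$. By assumption, $\rho_\gamma^\sigma\ge1$ for $\gamma\in A^L$. For $\alpha\in A^i$, the descendants of $\alpha$ in $A^L$ cover at least a fraction $(1-\eta)^{L-i}$ of $P_\alpha^\sigma$. Lemma 3.2, Proposition 4.4 (ii) and (5.1) therefore give

$$\rho_\alpha^\sigma\ge\frac34\quad(\alpha\in A^i),\qquad\sum_{\alpha\in A^i}(s_\alpha^\sigma)^2\ge\frac34 . \tag{5.4}$$

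*Step 1: Few nodes are wasteful.* For $i<L$, call $\alpha\in A^i$ *wasteful for $\sigma$* if the sum of $\varphi^\sigma$ over the leaves of $\mathcal I_\alpha$ is less than $(1-\kappa)\varphi_\alpha^\sigma$. Let $w_i^\sigma$ be the sum of $(s_\alpha^\sigma)^2$ over these nodes. For $0\le i\le L$, put

$$\Phi_i^\sigma:=\frac1{|\Delta|}\sum_{\alpha\in A^i}\varphi_\alpha^\sigma=\sum_{\alpha\in A^i}(s_\alpha^\sigma)^2\sqrt{\rho_\alpha^\sigma}.$$

Each node of $A^{i+1}$ descends from a leaf of some $\mathcal I_\alpha$ with $\alpha\in A^i$. By Lemma 3.2 and (5.4),

$$\Phi_{i+1}^\sigma\le\Phi_i^\sigma-\frac\kappa2\,w_i^\sigma .$$

Since $\Phi_0^\sigma\le\sqrt N$ and $\Phi_L^\sigma\ge0$, we obtain

$$\sum_{i=0}^{L-1}w_i^\sigma\le\frac{2\sqrt N}\kappa\le\frac L8\quad\text{for every }\sigma. \tag{5.5}$$

*Step 2: Choice of the neighbors.* By (5.5), there is an index $i<L$ for which the mean of $w_i^\sigma$ over all $\sigma$ is at most $1/8$. Group the sign vectors into pairs that differ only in coordinate $i+1$. One such pair satisfies

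$$w_i^\sigma+w_i^{\sigma'}\le1/4,\qquad\sigma_{i+1}=1,\quad\sigma'_{i+1}=-1.$$

For $\alpha\in A^i$, the numbers $s_\alpha^\sigma$ and $s_\alpha^{\sigma'}$ coincide, and we write $s_\alpha$ for both. Let $\Gamma$ be the set of nodes in $A^i$ which are wasteful neither for $\sigma$ nor for $\sigma'$. By (5.4),

$$\sum_{\alpha\in\Gamma}s_\alpha^2\ge1/2. \tag{5.6}$$

*Step 3: The lower bound.* Let $\alpha\in\Gamma$. Restrict $U^\sigma$ and $U^{\sigma'}$ to $\mathcal I_\alpha$, and dilate them by $1/s_\alpha$. The resulting packings satisfy (4.2) for $\tau=1$ and $\tau=-1$, respectively. Their values of $\rho_o$ are $\rho_\alpha^\sigma$ and $\rho_\alpha^{\sigma'}$. Proposition 4.2 and (5.4) give

$$\Lambda(U_{\alpha*}^\sigma)\ge\frac3{20}s_\alpha,\qquad\Lambda(U_{\alpha*}^{\sigma'})\le-\frac3{20}s_\alpha .$$

Now assume (5.3). Using Lemma 4.1, the inclusions $Y_{\alpha*}\subseteq Y_\alpha$ and $Y'_{\alpha*}\subseteq Y'_\alpha$, and Lemma 3.3, we find

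$$\frac3{10}s_\alpha\le\Lambda(Y'_{\alpha*})-\Lambda(Y_{\alpha*})\le14\,[r(Y_\alpha)+r(Y'_\alpha)]. \tag{5.7}$$

On the other hand, Lemma 3.2 applied to $Y$ and $P^\sigma$ yields

$$\sum_{\alpha\in\Gamma}s_\alpha\,r(Y_\alpha)=\frac1{|\Delta|}\sum_{\alpha\in\Gamma}V(Y_\alpha,P_\alpha^\sigma)\le r(Y_o),$$

and likewise for $Y'$. Multiply (5.7) by $s_\alpha$, sum over $\Gamma$, and use (5.6). The result is $r(Y_o)+r(Y'_o)\ge3/280>1/100$. □

## 6. Packings and Subdifferentials

This section translates packings into convex functions and back. Fix a cutting tree, and let $d(\beta)$ be the depth of $\beta$, with the convention $d(o)=1$. For $0<t\le1/4$, define points $z_\beta=z_\beta(t)$ by

$$z_o=0,\qquad z_{\beta^\pm}=z_\beta\pm t^{d(\beta)}\nu_\beta .$$

Summing a geometric series, one gets

$$|z_\gamma-z_\beta|\le\tfrac43\,t^{d(\beta)}\quad\text{whenever }\gamma\text{ descends from }\beta. \tag{6.1}$$

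In particular, $|z_\gamma|\le1/3$ for all $\gamma$. We denote by $W$ the open unit disc.

**Proposition 6.1.** *Let $P$ be a dissection of $\Delta$. For all sufficiently small $t$, there is a convex 9-Lipschitz function $g$ on $R^2$ such that, for every leaf $\lambda$, the function $z\mapsto g(z)-\psi^*_{P_\lambda}(z-z_\lambda)$ is affine near $z_\lambda$.*

**Proof.** We first move the pieces apart. Put $e_\beta:=z_\beta(1/4)$, and let $Q_\lambda:=P_\lambda+e_\lambda$ for each leaf $\lambda$. If $\beta$ is not a leaf, choose a point $p_\beta$ on the cut of $P_\beta$ and put $q_\beta:=p_\beta+e_\beta$. These sets and points do not depend on $t$, and they lie in the disc of radius 9 about $0$.

Suppose that the leaf $\lambda$ descends from $\beta^\pm$, and write $d=d(\beta)$. By (6.1),

$$\pm\langle\nu_\beta,e_\lambda-e_\beta\rangle\ge4^{-d}-\tfrac43\,4^{-d-1}=\tfrac23\,4^{-d}.$$

Consequently,

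$$\pm\langle\nu_\beta,q-q_\beta\rangle\ge\tfrac23\,4^{-d}\quad\text{for all }q\in Q_\lambda. \tag{6.2}$$

Define $b_o=0$ and $b_{\beta^\pm}=b_\beta\pm t^{d(\beta)}\langle q_\beta,\nu_\beta\rangle$, so that $|b_\beta|\le3$. Put

$$g_\lambda(z):=b_\lambda+\psi^*_{Q_\lambda}(z-z_\lambda),\qquad g:=\max_\lambda g_\lambda. \tag{6.3}$$

The function $g$ is convex and 9-Lipschitz.

Let $\lambda\ne\mu$ be leaves, and let $\beta$ be their last common ancestor, of depth $d$. Say that $\lambda$ descends from $\beta^\pm$ and $\mu$ from $\beta^\mp$. As $t\to0$,

$$z_\mu-z_\lambda=\mp2t^d\nu_\beta+O(t^{d+1}),\qquad b_\mu-b_\lambda=\mp2t^d\langle q_\beta,\nu_\beta\rangle+O(t^{d+1}).$$

It follows that

$$g_\mu(z_\mu)-g_\lambda(z_\mu)=2t^d\min_{q\in Q_\lambda}\big(\pm\langle\nu_\beta,q-q_\beta\rangle\big)+O(t^{d+1}).$$

By (6.2), this is positive for small $t$. There are finitely many pairs of leaves. So, for small $t$, one has $g=g_\mu$ near $z_\mu$ for every leaf $\mu$. Since $Q_\mu$ is a translate of $P_\mu$, the assertion follows. □

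In the opposite direction, one obtains a packing in the limit $t\to0$.

**Proposition 6.2.** *Let $t_k\to0$, with $0<t_k\le1/4$. To each sequence $u=(u_k)$ of convex functions on $W$ with a common Lipschitz constant, one can assign a packing $U(u)$ in such a way that:*

(i) *if all $u_k$ are $N$-Lipschitz, then $U_o(u)$ lies in the disc of radius $N$ about $0$;*

(ii) $U_\beta(u+u')=U_\beta(u)+U_\beta(u')$ *for every node $\beta$;*

(iii) *if $\partial u_k(z_\beta(t_k))$ contains a translate of a fixed polygon $Q$ for every $k$, then so does $U_\beta(u)$.*

**Proof.** Fix a free ultrafilter on the positive integers. For a node $\beta$ of depth $d$, put

$$v_{k,\beta}(z):=t_k^{-d}\big[u_k(z_\beta(t_k)+t_k^dz)-u_k(z_\beta(t_k))\big].$$

Since $d\ge1$, this is defined at any given $z\in R^2$ for all large $k$. Let $v_\beta$ be the pointwise limit along the ultrafilter. It is convex, vanishes at $0$, and inherits the Lipschitz bound of the $u_k$. Its recession function $z\mapsto\lim_{s\to\infty}v_\beta(sz)/s$ is the support function of a nonempty compact convex set, which we call $U_\beta(u)$.

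Properties (i) and (ii) follow from this definition. In the situation of (iii), one has $v_{k,\beta}\ge\langle w_k,\cdot\rangle+\psi_Q^*$ for a bounded sequence $(w_k)$. In the limit, $v_\beta\ge\psi^*_{w+Q}$ for some $w$, and hence $U_\beta(u)\supseteq w+Q$.

It remains to check that $U(u)$ is a packing. Write $\nu=\nu_\beta$, and fix $z$ and $s>0$. For large $k$, convexity gives

$$v_{k,\beta^\pm}(z)=\frac{v_{k,\beta}(\pm\nu+t_kz)-v_{k,\beta}(\pm\nu)}{t_k}\le\frac{v_{k,\beta}(\pm\nu+sz)-v_{k,\beta}(\pm\nu)}s .$$

Pass to the limit in $k$, and then let $s\downarrow0$. This bounds $v_{\beta^\pm}$, and hence its recession function, by the directional derivative $v_\beta'(\pm\nu;\cdot)$. That derivative is in turn bounded by the recession function of $v_\beta$. In terms of sets,

$$U_{\beta^\pm}(u)\subseteq\partial v_\beta(\pm\nu)\subseteq U_\beta(u).$$

The monotonicity of $\partial v_\beta$ now gives (3.2). □

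## 7. Instability of Decomposition Rules

We first prove a planar statement which does not refer to a particular norm.

**Theorem 7.1.** *Let $m\ge6$ be even and let $N>0$. There are an integer $L$ and piecewise affine functions $f^\sigma:R^2\to R$, $\sigma\in\{-1,1\}^L$, with compact support in $W$, such that:*

(i) *each $f^\sigma$, and each $m(f^\sigma-f^{\sigma'})$ with $\sigma,\sigma'$ neighbors, is a difference of two convex 9-Lipschitz functions on $R^2$;*

(ii) *if $u^\sigma$ are convex $N$-Lipschitz functions on $W$ and all $f^\sigma+u^\sigma$ are convex on $W$, then for some neighbors $\sigma,\sigma'$ the function $u^\sigma-u^{\sigma'}$ is not a difference of two convex $\frac1{100}$-Lipschitz functions on $W$.*

**Proof.** Take $L$, $\mathcal T$ and the dissections $P^\sigma$ from Section 5. For small $t$, Proposition 6.1 provides a function $g^\sigma$ for each of the finitely many $\sigma$. The points $z_\alpha$, $\alpha\in A^L$, are distinct by (6.1). Consider the pyramids

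$$\chi_\alpha(z):=\max\{0,\ \delta-\psi_\Delta^*(z-z_\alpha)\},\qquad\alpha\in A^L.$$

We choose $\delta=\delta(t)\in\,]0,1]$ so small that their supports are disjoint subsets of $W$, and that every $g^\sigma-s_\alpha^\sigma\psi_\Delta^*(\cdot-z_\alpha)$ is affine near the support of $\chi_\alpha$. Put

$$f^\sigma:=\sum_{\alpha\in A^L}s_\alpha^\sigma\chi_\alpha .$$

To prove (i), we claim that

$$g^\sigma+\sum_\alpha\xi_\alpha\chi_\alpha\ \text{ is convex whenever }0\le\xi_\alpha\le s_\alpha^\sigma\text{ for all }\alpha. \tag{7.1}$$

Away from the supports, this function equals $g^\sigma$. Near the support of $\chi_\alpha$, it is the sum of an affine function and

$$\max\{s_\alpha^\sigma\psi_\Delta^*(\cdot-z_\alpha),\ \ (s_\alpha^\sigma-\xi_\alpha)\psi_\Delta^*(\cdot-z_\alpha)+\xi_\alpha\delta\}.$$

So it is locally convex, and hence convex. It is also 9-Lipschitz, because it is convex and agrees with $g^\sigma$ outside a compact set.

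Apply (7.1) to the positive and the negative parts of the coefficients. It follows that $\sum\xi_\alpha\chi_\alpha$ is a difference of two convex 9-Lipschitz functions whenever $|\xi_\alpha|\le s_\alpha^\sigma$. In view of (5.2), this proves (i) for all small $t$.

We now show that (ii) holds for some small $t$. If not, there is a sequence $t_k\to0$ such that (ii) fails for the corresponding functions $f_k^\sigma$. Thus there are convex $N$-Lipschitz functions $u_k^\sigma$ with $f_k^\sigma+u_k^\sigma$ convex. Moreover, for each pair of neighbors there are convex $\frac1{100}$-Lipschitz functions $y_k,y_k'$ with

$$u_k^\sigma+y_k=u_k^{\sigma'}+y_k'. \tag{7.2}$$

Near $z_\alpha(t_k)$, one has

$$u_k^\sigma=(f_k^\sigma+u_k^\sigma)+s_\alpha^\sigma\psi_\Delta^*(\cdot-z_\alpha(t_k))+\text{constant}.$$

Therefore $\partial u_k^\sigma(z_\alpha(t_k))$ contains a translate of $s_\alpha^\sigma\Delta$. By Proposition 6.2 and Lemma 3.3, the packings $U^\sigma:=U(u^\sigma)$ satisfy the hypotheses of Theorem 5.1.

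Let $\sigma,\sigma'$ be the neighbors given by that theorem. By (7.2), the packings $Y=U(y)$ and $Y'=U(y')$ satisfy (5.3). But $Y_o$ and $Y'_o$ lie in a disc of radius $1/100$, so Lemma 3.3 gives $r(Y_o)+r(Y_o')\le1/200$. This contradicts Theorem 5.1. □

**Proof of Theorem 1.4.** The norm (1.1) is invariant under affine changes of variables. By John's theorem, we may assume that $\Omega$ lies between the balls of radii $2$ and $2n$ about $0$. We regard functions on $R^2$ as functions of the first two coordinates, and we identify $W$ with $W\times\{0\}\subset\Omega$. Put $C:=36(2n+1)$ and $c:=1/(400C)$. Two estimates will be used.

- Suppose that $f$ is supported in $W$ and is a difference of two convex 9-Lipschitz functions on $R^2$. These can be taken to vanish at $(1,0)$, so $\|f\|\le C/2$.
- Every $h\in K_1$ is $2\|h\|_\infty$-Lipschitz on $W$.

Apply Theorem 7.1 with an even $m\ge\max\{6,1/\epsilon\}$ and with $N=2CM$. Let $F^\sigma:=f^\sigma/C$. The first estimate gives

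$$\|F^\sigma\|\le1/2,\qquad\|F^\sigma-F^{\sigma'}\|\le\epsilon/2\quad\text{for neighbors}. \tag{7.3}$$

Suppose that $h^\sigma\in K_1$, $\|h^\sigma\|\le M$ and $F^\sigma+h^\sigma\in K_1$ for all $\sigma$. By the second estimate, Theorem 7.1 (ii) applies to the restrictions of $Ch^\sigma$ to $W$. The same estimate then shows that

$$\|h^\sigma-h^{\sigma'}\|\ge\frac1{200C}=2c\quad\text{for some neighbors}. \tag{7.4}$$

This proves the theorem for the piecewise affine set $E=\{F^\sigma\}$.

To obtain polynomials, convolve the planar functions $F^\sigma$ with a common smooth probability density of small support. This preserves Theorem 7.1 (i) and keeps the supports in $W$, so it preserves (7.3). Next approximate the smoothed functions by polynomials in the norm of $C^2(\Omega)$. By Example 1.3, that norm dominates a multiple of (1.1). We get polynomials $F_k^\sigma$ converging uniformly to $F^\sigma$, with $\|F_k^\sigma\|\le1$ and with $\|F_k^\sigma-F_k^{\sigma'}\|\le\epsilon$ for neighbors.

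Suppose that none of the sets $E_k=\{F_k^\sigma\}$ has the required property. Then there are $h_k^\sigma\in K_1$ such that $\|h_k^\sigma\|\le M$, $F_k^\sigma+h_k^\sigma\in K_1$, and $\|h_k^\sigma-h_k^{\sigma'}\|<c$ for all neighbors. Take pointwise limits along a free ultrafilter, both of the $h_k^\sigma$ and of the convex functions which witness the last inequality in (1.1). Convexity and uniform bounds pass to the limit. We obtain functions $h^\sigma$ as above with $\|h^\sigma-h^{\sigma'}\|\le c$ for all neighbors, contrary to (7.4). □

**Corollary 7.2.** *There is a uniformly continuous decomposition rule on some ball of positive radius in $DC(\Omega)$ if and only if $n=1$.*

**Proof.** For $n=1$, see Example 1.2. Let $n\ge2$, and suppose that $\mathcal R$ is a uniformly continuous rule on the closed ball with center $f_0$ and radius $s>0$. A uniformly continuous mapping on a bounded convex set is bounded. Write $f_0=g_0-h_0$ with $g_0,h_0\in K_1$. For $\|f\|\le1$, put

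$$\mathcal R_1(f):=s^{-1}[g_0+\mathcal R(f_0+sf)].$$

This function is convex, and so is $s(f+\mathcal R_1(f))=h_0+[f_0+sf+\mathcal R(f_0+sf)]$. Thus $\mathcal R_1$ is a bounded, uniformly continuous rule on the unit ball. This contradicts Theorem 1.4. □

The next corollary shows that the dense set of pointwise Lipschitz points mentioned in the Introduction is necessarily small.

**Corollary 7.3.** *Let $n\ge2$ and let $\mathcal R$ be any decomposition rule on $DC(\Omega)$. Let $\omega:R_+\to R_+$ be nondecreasing, positive away from $0$, and such that $\omega(0+)=0$. Then, for all $f$ outside a set of first category,*

$$\limsup_{f'\to f}\frac{\|\mathcal R(f')-\mathcal R(f)\|}{\omega(\|f'-f\|)}=+\infty .$$

**Proof.** The exceptional set is the union of the sets

$$E_k:=\{f:\ \|\mathcal R(f')-\mathcal R(f)\|\le k\,\omega(\|f'-f\|)\text{ whenever }\|f'-f\|\le1/k\}.$$

Suppose that some $E_k$ is dense in an open ball. Let $f',f''$ lie in that ball, at a distance $s\in\,]0,1/(2k)]$ from each other. Choosing $f\in E_k$ with $\|f-f'\|\le s$, we get $\|\mathcal R(f')-\mathcal R(f'')\|\le2k\,\omega(2s)$. This contradicts Corollary 7.2. So each $E_k$ is nowhere dense. □

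**Remark 7.4.** The affine functions, which form $K_1\cap K_2$, are not the cause of the instability. Let $H$ be the subspace of $DC(\Omega)$ consisting of the functions that vanish at $n+1$ fixed affinely independent points. Then $K_1\cap H$ is a closed, pointed, generating cone in $H$. A rule for this cone, composed with the projection onto $H$ along the affine functions, is a rule on $DC(\Omega)$. So for $n\ge2$ this pointed cone has no uniformly continuous decomposition either.

## 8. Decomposing With Respect to Support Functions

Let $DS(R^n)$ be the space of differences of support functions of nonempty compact convex sets in $R^n$. We norm it by (1.1), with $g$ and $h$ support functions and the uniform norms taken over the unit ball. Decomposition rules are defined as before, with the cone of support functions in place of $K_1$. Such a rule chooses one pair of convex sets from each equivalence class of pairs, in the sense of [13].

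**Theorem 8.1.** *Let $n\ge3$. For all $M>0$ and $\epsilon>0$, the unit ball of $DS(R^n)$ contains a finite set $E$ of differences of support functions of polytopes with the following property. For every rule $\mathcal R$ on $E$ which is bounded by $M$, there are $f,f'\in E$ such that*

$$\|f-f'\|\le\epsilon\qquad\text{and}\qquad\|\mathcal R(f)-\mathcal R(f')\|\ge1/3200 .$$

*Consequently, no rule is uniformly continuous on a ball of positive radius in $DS(R^n)$.*

**Proof.** We use the construction of Theorem 7.1, with an even $m\ge\max\{6,1/\epsilon\}$ and $N=32M$. Write the first three coordinates as $(z,\zeta)\in R^2\times R$. Homogenize formula (6.3) for $g^\sigma$, as well as the pyramids:

$$G^\sigma(z,\zeta):=\max_\lambda\{\zeta b_\lambda+\psi^*_{Q_\lambda}(z-\zeta z_\lambda)\},\qquad X_\alpha(z,\zeta):=\max\{0,\ \zeta\delta-\psi_\Delta^*(z-\zeta z_\alpha)\}.$$

The function $G^\sigma$ is sublinear, and $|G^\sigma|\le3+9\cdot\frac43=15$ on the unit ball. Each $X_\alpha$ vanishes outside the cone $|z|\le\zeta$.

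Let $0\le\xi_\alpha\le s_\alpha^\sigma$, and consider $G^\sigma+\sum\xi_\alpha X_\alpha$. On the half-space $\zeta>0$ it is convex, being the perspective of the function in (7.1). Near every other nonzero point of $R^3$ it equals $G^\sigma$. Hence it is convex along all lines that miss the origin, and by continuity it is convex. It is also positively homogeneous, piecewise linear, and bounded by 16 on the unit ball. In particular, it is the support function of a polytope.

As before, it follows that $\|\sum\xi_\alpha X_\alpha\|\le32$ whenever $|\xi_\alpha|\le s_\alpha^\sigma$. So the functions $F^\sigma:=\frac1{32}\sum s_\alpha^\sigma X_\alpha$ lie in the unit ball. By (5.2), they satisfy $\|F^\sigma-F^{\sigma'}\|\le\epsilon$ for neighbors. Let $E=\{F^\sigma\}$.

The norm of a support function is its Lipschitz constant, and $32F^\sigma(z,1)=f^\sigma(z)$. Theorem 7.1 (ii) therefore applies to $u^\sigma(z):=32\,\mathcal R(F^\sigma)(z,1,0,\dots,0)$. It gives $32\|\mathcal R(F^\sigma)-\mathcal R(F^{\sigma'})\|\ge1/100$ for some neighbors. The last assertion follows as in Corollary 7.2. □

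**Remark 8.2.** Two questions are left open. Our compactness arguments give no estimate for the number of affine pieces, or for the degree of the polynomials, in terms of $M$ and $\epsilon$. We also do not know whether a rule can be uniformly continuous on the unit ball of $DC(\Omega)$ when its values are compared only through the total variation of their Hessians on compact subsets of $\operatorname{int}\Omega$.
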